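# DIVERGENCE AND OSCILLATION OF THE BAUM–WELCH ITERATION IN TWO MODELS WITH HIDDEN NORMAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper shows that the standard iteration for fitting a linear normal state space model to one observed series cannot converge to a nondegenerate model once the state has dimension two or more. This holds for every starting point and every sample of length at least three that spans the observation space. All parameters are reestimated, and "nondegenerate" means that the two noise covariances are positive definite, the state is observable and the initial mean is not zero. We also exhibit a three state chain, observed with noise, for which the iterates stay bounded and oscillate forever, for an open set of samples and almost every starting point.

Baum, Petrie, Soules and Weiss [2] constructed a transformation $\mathcal T$ that increases the likelihood, now known as the Baum–Welch or EM step [6]. They left open whether its iterates settle down when the critical points are not isolated. Wu [16] gave conditions under which all limit points are critical. Convergence of the whole sequence has been proved under further hypotheses by Vaida [15] and, for definable likelihoods, by Noll [12]; see also [1].

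Failures are known too. The iterates may escape when the likelihood has no maximum. Boyles [5] made a generalized EM sequence wind around a circle, and Vaida [15] described cycling among finitely many points. Li and Wei [9] constructed an oscillating example for the related method of mirror descent. In the cases known to us, either there is no maximum to approach or the example is specially constructed. The failure studied here occurs for ordinary samples, next to local maxima that are fixed points of $\mathcal T$.

Let $X_t\in R^d$ and $Y_t\in R^p$ satisfy

$$(1)\qquad X_1\sim N(m,V),\qquad X_{t+1}=AX_t+\epsilon_t,\qquad Y_t=CX_t+\epsilon_t',$$

with independent noises $\epsilon_t\sim N(0,U)$ and $\epsilon_t'\sim N(0,R)$. Write $\eta=(A,C,U,R)$ and $\lambda=(\eta,m,V)$. Let $\Lambda$ be the set where $U,R,V$ are positive definite, and $\Lambda_0$ the larger set where $V$ may be semidefinite. Fix a sample $y=(y_1,\dots,y_T)$ with $T\ge3$ whose members span $R^p$. Its log likelihood $L(\lambda)$ is analytic on $\Lambda_0$.

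Let $E$ denote conditional expectation given $y$ under $\lambda$, and put $S=\sum_{t<T}EX_tX_t^\top$ and $S_+=\sum_{t\le T}EX_tX_t^\top$. Then $\mathcal T(\lambda)=\bar\lambda$ is given by

$$(2)\qquad\begin{aligned}
\bar A&=\Big(\sum_{t<T}EX_{t+1}X_t^\top\Big)S^{-1}, & \bar U&=\frac1{T-1}\sum_{t<T}E(X_{t+1}-\bar AX_t)(X_{t+1}-\bar AX_t)^\top,\\
\bar C&=\Big(\sum_{t\le T}y_tEX_t^\top\Big)S_+^{-1}, & \bar R&=\frac1T\sum_{t\le T}E(y_t-\bar CX_t)(y_t-\bar CX_t)^\top,\\
\bar m&=EX_1, & \bar V&=E(X_1-\bar m)(X_1-\bar m)^\top .
\end{aligned}$$

It maps $\Lambda$ into itself. The algorithm goes back to Shumway and Stoffer [14]. The form (2) is that of [7] and [4, Section 13.3.2]; see also [8]. We write $\lambda_k=\mathcal T^k(\lambda_0)$.

An invertible matrix $g$ acts as a change of basis,

$$(3)\qquad g\lambda=(gAg^{-1},\,Cg^{-1},\,gUg^\top,\,R,\,gm,\,gVg^\top),$$

and we have $L(g\lambda)=L(\lambda)$ and $\mathcal T(g\lambda)=g\mathcal T(\lambda)$. Call $\eta$ *admissible* if $U$ and $R$ are positive definite and the matrix $\mathcal O$ with block rows $C,CA,\dots,CA^{T-1}$ has rank $d$. Call $\lambda$ *regular* if $\eta$ is admissible and $m\neq0$. A regular point may have $V=0$.

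The invariance (3) is familiar, and so is the fact that $V_k$ shrinks when it is estimated from one series. Neither is usually thought to disturb the other parameters. Together, however, they exclude convergence. If $\lambda_k$ had a regular limit, the log likelihood would fall short of its limit by about $d/2k$, and the reestimation of $V$ would account for the entire rate at which this gap closes. The invariance forces $\eta$ to move as well, and the resulting extra gain closes the gap too fast.

Section 2 contains the inequality and the identity on which this argument rests. Section 3 proves the main result, Theorem 3.1: if $d\ge2$ and the iterates remain uniformly regular up to changes of basis, then $\det U_k$ grows at least as a power of $k$. Section 4 treats long samples drawn from a model with $A$ stable and invertible and $C$ of rank $d$. There, with probability tending to one, the iterates from starts near the true parameter converge if $d=1$ and diverge if $d\ge2$. Section 5 treats the three state chain.

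What fails to converge in these results is the parameter and the conditional law of the hidden variables. In Sections 4 and 5 the fitted law of the observations does converge. The divergence is also slow when $T$ is large. We do not decide whether the iterates always converge when the hidden variable takes only finitely many values.

**2. An inequality and an identity.** Given $X_1=x$, the vector $y$ is normal with mean $\mathcal Ox$ and a covariance $\Omega=\Omega(\eta)$. Put

$$J=\mathcal O^\top\Omega^{-1}\mathcal O,\qquad h=\mathcal O^\top\Omega^{-1}y,\qquad \ell_0(\eta)=L(\eta,0,0).$$

For admissible $\eta$ the matrix $J$ is positive definite, and we also put

$$\mu=J^{-1}h,\qquad \ell=\ell_0+\tfrac12h^\top J^{-1}h,\qquad \delta=m-\mu,\qquad W=(V+J^{-1})^{-1}.$$

The log density of $y$ given $X_1=x$ is $\ell-\frac12(x-\mu)^\top J(x-\mu)$. Integration over $x$ and Bayes' rule give

$$(4)\qquad L(\lambda)=\ell(\eta)-\tfrac12\log\det(I+VJ)-\tfrac12\delta^\top W\delta,$$

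$$(5)\qquad \bar V^{-1}=V^{-1}+J,\qquad \bar m-m=-\bar VJ\delta .$$

The first formula in (5) holds even if $J$ is singular. Under (3), $\ell$ and $\ell_0$ are invariant and $J$ becomes $g^{-\top}Jg^{-1}$.

Write $\Delta\eta=\bar\eta-\eta$, and similarly for the other parameters. For a matrix $M$ with positive eigenvalues $z_i$ let $\chi(M)=\sum_i(z_i-1-\log z_i)$, which is nonnegative. Define

$$G=\tfrac12\operatorname{tr}(U^{-1}\Delta A\,S\,\Delta A^\top)+\tfrac12\operatorname{tr}(R^{-1}\Delta C\,S_+\Delta C^\top)+\tfrac{T-1}2\chi(U^{-1}\bar U)+\tfrac T2\chi(R^{-1}\bar R).$$

LEMMA 2.1. *For $\lambda\in\Lambda$, with $\bar J=J(\bar\eta)$,*

$$(6)\qquad L(\bar\lambda)-L(\lambda)\ \ge\ G+\tfrac12\Delta m^\top V^{-1}\Delta m+\tfrac12\chi(V^{-1}\bar V)+\tfrac12\chi(I+\bar J\bar V).$$

*If $\lambda$ stays in a compact subset of $\Lambda_0$ and $G\to0$, then $|\Delta\eta|^2=O(G)$ and $|\nabla_\eta L(\lambda)|=O(|\Delta\eta|)$.*

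PROOF. Let $\nu_\lambda$ be the conditional law of $(X_1,\dots,X_T)$ given $y$. Let $Q(\lambda,\lambda')$ be the $\nu_\lambda$-expectation of the joint log density of states and observations under $\lambda'$. The inequality of [2, Theorem 2.1], written with its remainder as in [6], is

$$(7)\qquad L(\lambda')-L(\lambda)=Q(\lambda,\lambda')-Q(\lambda,\lambda)+K(\nu_\lambda\,\|\,\nu_{\lambda'}),$$

where $K$ is the Kullback–Leibler divergence. The part of $Q$ involving $A'$ and $U'$ is

$$-\tfrac{T-1}2\log\det U'-\tfrac12\operatorname{tr}U'^{-1}\big[(T-1)\bar U+(A'-\bar A)S(A'-\bar A)^\top\big].$$

The parts involving $(C',R')$ and $(m',V')$ have the same form. Hence $Q(\lambda,\bar\lambda)-Q(\lambda,\lambda)$ is the sum of the first three terms on the right of (6).

The divergence in (7) is at least that between the two laws of $X_1$. For $\lambda'=\bar\lambda$ these are normal, with covariances $\bar V$ and $(\bar V^{-1}+\bar J)^{-1}$. This gives the fourth term.

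For $1<t<T$, conditioning further on all the other states shows that

$$(8)\qquad \operatorname{Cov}(X_t\mid y)\succeq(U^{-1}+A^\top U^{-1}A+C^\top R^{-1}C)^{-1}.$$

So on compact subsets of $\Lambda_0$ we have $S_+\succeq S\succeq c(T-2)I$ with $c>0$, and $|\Delta\eta|^2=O(G)$ follows. The matrices $S$ and $S_+$ are also bounded there. By (7), $\nabla_\eta L(\lambda)$ is the gradient of $Q(\lambda,\lambda')$ in $\eta'$ at $\eta'=\eta$. That gradient vanishes at $\bar\eta$ and has bounded derivatives between $\eta$ and $\bar\eta$, so it is $O(|\Delta\eta|)$. ∎

The last term of (6) is usually discarded. We keep it because it is as large as the term before it, and the exact constant will matter.

LEMMA 2.2. *Let $\eta$ be admissible and put*

$$N=VW+(m-VW\delta)\,\delta^\top W .$$

*Then $\|N\|\le c\,|\nabla_\eta L(\lambda)|$, where $c$ is bounded for bounded $\eta$. If $d\ge2$, then $\|N\|$ is at least the smallest singular value of $VW$.*

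PROOF. For any matrix $M$, differentiate $L(e^{zM}\lambda)=L(\lambda)$ at $z=0$. The velocities of $\eta$, $m$ and $V$ are

$$\dot\eta=(MA-AM,\,-CM,\,MU+UM^\top,\,0),\qquad Mm,\qquad MV+VM^\top .$$

By (4),

$$\langle\nabla_\eta L,\dot\eta\rangle=\delta^\top WMm+\operatorname{tr}(WMV)-\delta^\top WMVW\delta=\operatorname{tr}(MN).$$

This gives the first assertion. If $d\ge2$, there is a unit vector $u$ with $\delta^\top Wu=0$, and then $Nu=VWu$. ∎

A first consequence is that freezing $V$ is no remedy.

PROPOSITION 2.1. *Let $d\ge2$. Modify (2) by holding a positive definite $V$ fixed, with $m$ either fixed or reestimated. Then the iterates have no limit point at which $\eta$ is admissible.*

PROOF. By (7), each step still raises $L$ by at least $G$. If there were such a limit point, $L$ would be bounded along the iterates, so $G\to0$. Lemma 2.1 would give $\nabla_\eta L=0$ at that point. Since $VW$ is invertible, this contradicts Lemma 2.2. ∎

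The reason here is elementary: the restricted likelihood has no admissible critical point. When $V$ is reestimated this reason disappears. By (4), every local maximum $\eta$ of $\ell$ yields a local maximum $(\eta,\mu(\eta),0)$ of $L$ on $\Lambda_0$, and this point is fixed by (2).

**3. The iterates of $\mathcal T$.** Let $\lambda_0\in\Lambda$. Throughout this section we assume:

(H) *There are a compact set $\mathcal K$ of admissible values of $\eta$ and invertible matrices $g_k$ such that $g_k\eta_k\in\mathcal K$ for all large $k$.*

Since $L\le\ell$, the values $L(\lambda_k)$ increase to a finite limit $L^*$. Put

$$e_k=L^*-L(\lambda_k),\qquad D_k=e_k-e_{k+1},\qquad s_k=D_k^{1/2},\qquad \sigma_k=\sum_{j<k}s_j .$$

Let $v=(v_1,\dots,v_d)$ be the eigenvalues of $V_kJ_k$, and let $\tau_k=\log\det(I+V_kJ_k)$, so that $\tau_k\le\sum_i v_i$. By (5),

$$(9)\qquad \log\det V_k^{-1}=\log\det V_0^{-1}+\sum_{j<k}\tau_j .$$

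Since $\sum_{j<k}(j+1)D_j\le\sum_{j<k}e_j$, the Schwarz inequality gives

$$(10)\qquad \sigma_k^2\le(1+\log k)\sum_{j<k}e_j .$$

When we examine the single step from $\lambda_k$ to $\lambda_{k+1}$, we apply $g_k$ to both points and drop the subscript, so that $\eta\in\mathcal K$. This does not affect $e$, $D$, $v$, $\tau$, $\det(UJ)$ or the eigenvalues of $U^{-1}\bar U$. The symbols $O$ and $o$ refer to $k\to\infty$.

LEMMA 3.1. *Under* (H):

(i) *$m$ and $\delta$ are bounded, and $\|V\|$, $|\Delta\eta|$, $|\nabla_\eta L|$ and $|m|\,|\delta|$ are all $O(s)$;*

(ii) *$D\ge(\frac12-o(1))|v|^2+c|\Delta\eta|^2$ for some $c>0$;*

(iii) *if $d\ge2$, there is $\kappa>1$ such that $D\ge\kappa\tau^2/(2d)$ for all large $k$.*

PROOF. Every term on the right of (6) is nonnegative, and $D\to0$. The eigenvalues of $V^{-1}\bar V$ are $(1+v_i)^{-1}$. Hence $v\to0$ and

$$\tfrac12\chi(V^{-1}\bar V)=(\tfrac14+o(1))|v|^2 .$$

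It follows that $\|V\|=O(s)$ and $W=J+o(1)$. Since $L\ge L(\lambda_0)$, formula (4) bounds $\delta$, and therefore $m$.

Thus $\lambda$ stays in a compact subset of $\Lambda_0$, and Lemmas 2.1 and 2.2 give

$$(11)\qquad \|N\|+|\nabla_\eta L|=O(|\Delta\eta|),\qquad |\Delta\eta|^2=O(G)=O(s^2).$$

As $m\delta^\top W=N+O(\|V\|)$, this proves (i).

In the ordering of symmetric matrices, $\bar V$ and $\bar J$ lie within factors $1+o(1)$ of $V$ and $J$. So the eigenvalues of $\bar J\bar V$ are $(1+o(1))v_i$, and the last term of (6) is also $(\frac14+o(1))|v|^2$. This proves (ii).

If $d\ge2$, Lemma 2.2 and (11) give $\min_iv_i=O(|\Delta\eta|)$. Hence, for some $c'>0$,

$$D\ge(\tfrac12-o(1))|v|^2+c'(\min_iv_i)^2 .$$

On the simplex $v_i\ge0$, $\sum v_i=1$, we have $\frac12|v|^2\ge1/(2d)$. Equality holds only at the center, where $\min v_i>0$. The minimum of $\frac12|v|^2+c'(\min v_i)^2$ over the simplex therefore exceeds $1/(2d)$, and (iii) follows by homogeneity. ∎

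We shall use the inequality of Łojasiewicz [10]. If $f$ is real analytic near a point $z_0$, there are $\alpha\in(0,1)$ and $c<\infty$ such that $|f(z)-f(z_0)|^\alpha\le c|\nabla f(z)|$ near $z_0$. It usually serves to prove convergence, as in [1].

THEOREM 3.1. *Let $d\ge2$. Assume* (H), *and assume that $g_km_k$ is bounded away from zero for large $k$. Then*

$$0<\liminf_{k\to\infty}\frac{\log\det U_k}{\log k}\le\limsup_{k\to\infty}\frac{\log\det U_k}{\log k}<d\Big(\frac2{T-1}\Big)^{1/2}.$$

PROOF. By Lemma 3.1(i) and the hypothesis on $m$, we have $\delta=O(s)$. Formula (4) and its derivative in $\eta$ then give

$$\ell(\eta)=L(\lambda)+\tfrac12\tau+O(s^2)\to L^*,\qquad \nabla\ell(\eta)=\nabla_\eta L+O(\|V\|+|\delta|)=O(s).$$

Cover the compact set $\mathcal K\cap\{\ell=L^*\}$ by finitely many neighborhoods in which the inequality of Łojasiewicz holds for $\ell$. For large $k$ the point $\eta$ lies in one of them, so $|\ell(\eta)-L^*|^\alpha=O(s)$ for some $\alpha<1$. Hence $\ell(\eta)-L^*=o(s)$, and

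$$(12)\qquad e_k=\tfrac12\tau_k+o(s_k).$$

By (12) and Lemma 3.1(iii), $e_k^2\le(d/(2\kappa)+o(1))D_k$. For large $k$ we have $\tau_k>0$, so $D_k$ and $e_k$ are positive. Therefore

$$\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{D_k}{e_k^2}\ge\frac{2\kappa}d-o(1).$$

Summing this and using (10), we obtain

$$(13)\qquad e_k\le\frac{d+o(1)}{2\kappa k},\qquad \sigma_k\le\Big(\Big(\frac d{2\kappa}\Big)^{1/2}+o(1)\Big)\log k .$$

Now (9), (12) and (13) give, in the original basis,

$$(14)\qquad \det V_k^{-1}\le k^{d/\kappa+o(1)} .$$

Let $z_i$ be the eigenvalues of $U^{-1}\bar U$. They tend to 1, and (6) gives $D\ge(\frac{T-1}4-o(1))\sum(\log z_i)^2$. Thus

$$(15)\qquad |\log\det U_{k+1}-\log\det U_k|\le\Big(2\Big(\frac d{T-1}\Big)^{1/2}+o(1)\Big)s_k .$$

With (13) and $\kappa>1$, this proves the upper bound.

For the lower bound, choose $j$ with $k\le j<2k$ and $D_j\le e_k/k=O(k^{-2})$. At step $j$ every $v_i$ is $O(1/k)$, so $\det(V_jJ_j)=O(k^{-d})$. By (14),

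$$\det J_j\le k^{-\gamma+o(1)},\qquad \gamma=d(1-1/\kappa)>0 .$$

By (H), $\det(U_jJ_j)$ is bounded away from zero, so $\det U_j\ge k^{\gamma-o(1)}$. Finally $\sum_{k\le i<2k}s_i\le(ke_k)^{1/2}=O(1)$. So (15) shows that $\det U_k$ and $\det U_j$ differ by a bounded factor. ∎

Under the same hypotheses, (8) gives $\operatorname{Cov}(X_2\mid y)\succeq cU_k$. The conditional laws of the hidden states are therefore not even tight.

Taking $g_k=I$ gives the result announced at the start.

COROLLARY 3.1. *Let $d\ge2$ and $T\ge3$, and let $y_1,\dots,y_T$ span $R^p$. For no $\lambda_0\in\Lambda$ do the iterates $\mathcal T^k(\lambda_0)$ eventually remain in a compact set of regular points. In particular, if they converge, then at the limit $U$ or $R$ is singular, or $\mathcal O$ has rank less than $d$, or $m=0$.*

**4. Samples drawn from the model.** Corollary 3.1 allows the iterates to degenerate instead of diverging as in Theorem 3.1. We now show that, in a standard statistical setting, divergence is what happens. We also show that the restriction $d\ge2$ is necessary.

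THEOREM 4.1. *Let the sample be generated by (1) with parameter $\lambda^\circ\in\Lambda_0$. Suppose that $A^\circ$ is invertible with spectral radius less than 1, and that $C^\circ$ has rank $d$. Then $\eta^\circ$ has a neighborhood $\mathcal N$ with the following property. Let $\mathcal B$ be any bounded set of pairs $(m,V)$ with $V$ positive definite. With probability tending to 1 as $T\to\infty$, $L$ has a regular local maximum $\hat\lambda=(\hat\eta,\mu(\hat\eta),0)$, with $\hat\eta-\eta^\circ=O_P(T^{-1/2})$, such that for every $\lambda_0\in\mathcal N\times\mathcal B$:*

(i) *$g_k\lambda_k\to\hat\lambda$ for suitable invertible matrices $g_k$;*

(ii) *if $d=1$, then $\lambda_k$ converges;*

(iii) *if $d\ge2$, then $\det U_k\to\infty$, with the bounds of Theorem 3.1.*

After permuting the coordinates of $Y$ and changing the basis, we may assume that the first $d$ rows of $C^\circ$ form the identity matrix. Let $\mathcal K$ be a small closed ball about $\eta^\circ$ in the affine space of all $\eta$ with this normalization. Its points are admissible, and $\|A^j\|$ decays geometrically, uniformly on a neighborhood of $\mathcal K$.

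The matrix $\Omega$ equals $I\otimes R+F(I\otimes U)F^\top$, where $F$ is block triangular with the blocks $CA^j$ along its diagonals. Hence $\mathcal O$, $\Omega$, $\Omega^{-1}$, $J$ and each of their derivatives in $\eta$ are bounded in operator norm near $\mathcal K$, uniformly in $T$. The same holds for $J^{-1}$, since $J\succeq C^\top R^{-1}C$.

LEMMA 4.1. *If $\mathcal K$ is small enough, then $\sup_{\mathcal K}|h|=O_P(1)$, and there are constants $0<c_1<c_2$ for which the following holds with probability tending to 1. On $\mathcal K$ the Hessians of $\ell$ and $\ell_0$ lie between $-c_2TI$ and $-c_1TI$. These functions have unique critical points $\hat\eta$ and $\hat\eta_0$ in $\mathcal K$, both within $O_P(T^{-1/2})$ of $\eta^\circ$, and $\mu$ vanishes at neither.*

PROOF. The mean of $y$ is bounded in norm, and its covariance is bounded in operator norm. Each derivative of $\ell_0$ at a fixed $\eta$ is a constant plus a quadratic form in $y$ of bounded operator norm, so it has variance $O(T)$. Each derivative of $h$ has bounded second moment. By Sobolev's inequality, the $C^2(\mathcal K)$ norm of $\ell_0$ minus its expectation is $O_P(T^{1/2})$. Likewise the $C^2(\mathcal K)$ norms of $h$ and $\ell-\ell_0$ are $O_P(1)$.

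Up to a constant and a term bounded in $C^2(\mathcal K)$, the expectation of $\ell_0$ is $-K_T$, where

$$K_T(\eta)=K\big(N(0,\Omega(\eta^\circ))\,\|\,N(0,\Omega(\eta))\big).$$

The second and third derivatives of $K_T$ are $O(T)$. At $\eta^\circ$ its gradient vanishes, and its second derivative in a direction $\dot\eta$ is $\frac12\operatorname{tr}[(\Omega^{-1}\dot\Omega)^2]\ge c\operatorname{tr}\dot\Omega^2$.

Let $\Pi=\sum_{i\ge0}A^iU(A^i)^\top$. As $t\to\infty$, the $(t+j,t)$ block of $\Omega$ converges, together with its derivatives, to $\Gamma_j$, where

$$\Gamma_0=C\Pi C^\top+R,\qquad \Gamma_1=CA\Pi C^\top,\qquad \Gamma_2=CA^2\Pi C^\top .$$

The leading $d\times d$ blocks of $\Gamma_1$ and $\Gamma_2$ are $A\Pi$ and $A^2\Pi$. Since $A$ is invertible, they determine $A$ and $\Pi$ smoothly. Then $\Gamma_1$ determines $C$, $\Gamma_0$ determines $R$, and $U=\Pi-A\Pi A^\top$. Hence $\operatorname{tr}\dot\Omega^2\ge cT|\dot\eta|^2$ for large $T$. For small $\mathcal K$ this gives the assertions about Hessians and critical points.

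Finally, $h(\eta^\circ)$ is normal with covariance at least $J(\eta^\circ)$, so its density is bounded uniformly in $T$. The values $h(\hat\eta)$ and $h(\hat\eta_0)$ differ from it by $O_P(T^{-1/2})$. They are therefore nonzero with probability tending to 1. ∎

PROOF OF THEOREM 4.1. By Lemma 4.1 there is $c_3>0$ such that, with probability tending to 1, $\ell\le\ell(\hat\eta)-c_3T$ on the boundary sphere of $\mathcal K$. Choose $\mathcal N$ so small that its points, once normalized, lie in a sufficiently small concentric ball. Then the lemma and (4) give, with probability tending to 1,

$$L(\lambda_0)>\ell(\hat\eta)-c_3T\qquad\text{for all }\lambda_0\in\mathcal N\times\mathcal B .$$

Fix a large $T$ and a sample for which all these statements hold.

We first verify (H), by the homotopy argument of Baum and Sell [3]. Join $\lambda$ to $\bar\lambda$ by moving $A,C,m$ linearly and then $U^{-1},R^{-1},V^{-1}$ linearly. On each leg $Q(\lambda,\cdot)$ is concave and is largest at the end. By (7), $L\ge L(\lambda)$ along the whole path.

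Let $\mathcal Z$ be the set of all $g\eta$ with $\eta\in\mathcal K$ and $g$ invertible. It is relatively closed in the region where $U$ and $R$ are positive definite, because bounds on $gUg^\top$ and its inverse give bounds on $g$ and $g^{-1}$. Its relative boundary comes from the boundary sphere of $\mathcal K$, and there $L\le\ell<L(\lambda_0)$. So the paths never leave $\mathcal Z$. Thus (H) holds, with $g_k$ the matrix formed by the first $d$ rows of $C_k$.

By Lemma 3.1(i) and (5), the sequence $g_k\lambda_k$ is bounded and its successive differences tend to zero. At each of its limit points we have $V=0$, $\nabla_\eta L=0$, and either $\delta=0$ or $m=0$. In the first case $\nabla\ell=0$, and in the second $\nabla\ell_0=0$. So the sequence converges either to $\hat\lambda$ or to $(\hat\eta_0,0,0)$.

Suppose that it converges to $(\hat\eta_0,0,0)$. Then $\delta\to-\mu(\hat\eta_0)\ne0$, so Lemma 3.1(i) gives $m=O(s)$. Hence $\nabla\ell_0(\eta)=O(s)$. Since $L^*=\ell_0(\hat\eta_0)$, strong concavity gives $L^*-\ell_0(\eta_k)=O(D_k)$.

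Let $f_k$ be the density of $N(m_k,V_k)$ in the original basis. It follows from (2) that $f_{k+1}$ is the conditional density of $X_1$ under $\lambda_k$. Bayes' rule at $x=0$ therefore reads

$$\log f_{k+1}(0)-\log f_k(0)=\ell_0(\eta_k)-L(\lambda_k)=e_k+O(D_k).$$

We have $\log f_k(0)\le\frac12\log\det V_k^{-1}$. Also $\tau_k\le2d^{1/2}s_k$ for large $k$, by Lemma 3.1(ii). Using (9), we get $\sum_{j<k}e_j\le d^{1/2}\sigma_k+O(1)$. Then (10) yields

$$(16)\qquad \sigma_k\le(d^{1/2}+o(1))\log k .$$

By (8) and the definition of $G$, for large $k$ we have $|\Delta\eta|\le cT^{-1/2}s$ with $c$ independent of $T$. The uniform bounds on $J^{-1}$ and on the derivatives of $J$ then give

$$J_k\preceq\exp(c_4T^{-1/2}s_k)\,J_{k+1}$$

for large $k$, with $c_4$ independent of $T$. This inequality holds in every basis. We may assume that $T$ is so large that $c_4(d/T)^{1/2}<\frac12$. By (16), $J_j\preceq O(k^{1/2})J_k$ uniformly for $j\le k$.

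Now (5) gives $V_k^{-1}\preceq O(k^{3/2})J_k$, that is, $\min_iv_i\ge ck^{-3/2}$ for some $c>0$. By (5) and (6),

$$D\ge\tfrac12\Delta m^\top V^{-1}\Delta m\ge(\tfrac12-o(1))(\min_iv_i)\,\delta^\top J\delta\ge c'k^{-3/2}$$

with $c'>0$. So $\sigma_k$ grows at least like $k^{1/4}$, contrary to (16). This proves (i). The point $\hat\lambda$ is a local maximum by (4), and it is regular by Lemma 4.1.

Assertion (iii) now follows from Theorem 3.1.

For (ii), note that $\delta=O(s)$, since the limit of $g_km_k$ is not zero. When $d=1$, formula (5) gives $m_{k+1}/m_k=1+O(D_k)$. As $\sum D_k<\infty$, the sequence $m_k$ has a nonzero limit. By (i), so does $g_k$, and therefore $\lambda_k$ converges. ∎

When $V^\circ$ is positive definite, the theorem covers the iteration started at the true parameter itself.

**5. A three state chain for which the iterates oscillate.** In Section 3 a variance tending to zero drove the other parameters along an unbounded set of equivalent models. The same force can act along a compact set. It then produces the bounded nonconvergence that was not excluded in [2]. The notation of this section is independent of that above.

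The states are the integers modulo 3, and the chain moves from $i$ to $i+1$. Reestimation leaves this transition matrix unchanged. The initial distribution $a=(a_1,a_2,a_3)$ is unknown. In state $i$ the chain emits $Z\sim N(0,\theta_i)$ with $\theta_i$ unknown, and we observe $Z$ plus independent $N(0,1)$ noise. The sample consists of $n\ge1$ independent runs $(y_{l1},y_{l2})$ of length two. Both the states and the values of $Z$ are hidden.

Let $\gamma_l(i)$ be the conditional probability that run $l$ starts in state $i$. It is proportional to $a_i\varphi(y_{l1};1+\theta_i)\varphi(y_{l2};1+\theta_{i+1})$, where $\varphi(\cdot\,;w)$ is the $N(0,w)$ density. The conditional mean of $Z^2$, given its variance $\theta$ and the observation $y$, is

$$q(\theta,y)=\theta-\theta^2\,\frac{1+\theta-y^2}{(1+\theta)^2}.$$

So $\mathcal T$ is given by

$$(17)\qquad \bar a_i=\frac1n\sum_l\gamma_l(i),\qquad \bar\theta_i=\frac{\sum_l[\gamma_l(i)\,q(\theta_i,y_{l1})+\gamma_l(i-1)\,q(\theta_i,y_{l2})]}{\sum_l[\gamma_l(i)+\gamma_l(i-1)]}.$$

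Write $a(k),\theta(k)$ for the iterates, and put $c_t=1-n^{-1}\sum_ly_{lt}^2$ for $t=1,2$.

THEOREM 5.1. *Suppose that $c_1$ and $c_2$ are positive and unequal. There is $\varepsilon>0$ such that $\theta(k)\to0$ from every start with all $a_i>0$ and $0<\theta_i<\varepsilon$. For Lebesgue almost every such start, $a(k)$ does not converge, and its limit points form a connected set with more than one point. If all $|y_{lt}|<1$, one may take $\varepsilon=\infty$, and every limit point of the iterates is a global maximum of the likelihood.*

PROOF. Reversing time and relabelling the states interchanges $c_1$ and $c_2$, so we may assume $c_1>c_2$. We have $\log\varphi(y;1+\theta)=\log\varphi(y;1)-\frac12(1-y^2)\theta+O(\theta^2)$. Hence $\gamma_l(i)=a_i(1+O(|\theta|))$, and (17) gives, uniformly in $a$,

$$(18)\qquad \frac1{\bar\theta_i}-\frac1{\theta_i}=\psi_i+O(|\theta|),\qquad \psi_i=\frac{c_1a_i+c_2a_{i-1}}{a_i+a_{i-1}}\in[c_2,c_1],$$

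$$(19)\qquad \log(\bar a_i/a_i)=-\tfrac12(c_1\theta_i+c_2\theta_{i+1})+b+O(|\theta|^2),$$

where $b$ does not depend on $i$. By (18), $\theta(k)=O(1/k)$ if $\varepsilon$ is small.

If all $|y_{lt}|<1$, then $q(\theta,y_{lt})\le\theta-\theta^3/(1+\theta)^2$. So $\theta(k)$ decreases to zero from any start, and (18) again applies. In this case $\varphi(y_{lt};1+\theta)$ is largest at $\theta=0$, so every point $(a,0)$ is a global maximum.

Put $\xi_i=k\theta_i(k)$ and $F_i=c_1\xi_i+c_2\xi_{i+1}$. By (18), $1/\xi_i$ is the average of the past values of $\psi_i$, up to $o(1)$. In particular the limit points of $\xi_i$ lie in $[1/c_1,1/c_2]$. By (19), the increment of $\log(a_i/a_j)$ at step $k$ is $(F_j-F_i)/(2k)+O(k^{-2})$. Hence

$$(20)\qquad \liminf(F_j-F_i)>0\quad\text{implies}\quad a_j/a_i\to0 .$$

Suppose that $a(k)\to a^*$. We show that $a^*$ is uniform. Up to cyclic symmetry there are three cases.

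If only $a_3^*$ vanishes, then $\xi_1\to1/c_1$ and $\xi_3\to1/c_2$. Thus $F_2-F_1=(c_1-c_2)\xi_2+o(1)$. By (20), $a_2/a_1\to0$, a contradiction.

If $a_2^*=a_3^*=0$, then $\xi_1\to1/c_1$ and $\xi_2\to1/c_2$. Thus $F_1\to2$, and

$$F_2-F_3=\frac{c_1}{c_2}-\frac{c_2}{c_1}-(c_1-c_2)\xi_3+o(1)\ge1-\frac{c_2}{c_1}-o(1).$$

By (20), $a_2/a_3\to0$. Then $\xi_3\to1/c_1$ and $F_3\to1+c_2/c_1<2$. By (20) again, $a_1/a_3\to0$, a contradiction.

If all $a_i^*>0$, the $\xi_i$ converge, and by (20) the limits of the $F_i$ are equal. The map $\xi\mapsto F$ has determinant $c_1^3+c_2^3$ and preserves the line of constant vectors. So the limits of the $\xi_i$ are equal, and hence so are the three ratios $a_i^*/a_{i-1}^*$. Thus $a^*$ is uniform.

It remains to show that only a null set of starts leads to the uniform distribution. We use the cone argument of stable manifold theory; see [13] for that theory with decreasing steps. Put $c=(c_1+c_2)/2$ and

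$$r_i=\log(a_i/a_{i-1}),\qquad u_i=1/\xi_i-c .$$

The point $\zeta=(r,u)$ lies in the five dimensional space $\sum r_i=0$, and $\zeta_k\to0$ along any orbit with uniform limit. By (17)–(19),

$$\zeta_{k+1}=\zeta_k+k^{-1}\Phi(\zeta_k,1/k),$$

where $\Phi$ is analytic near $(0,0)$. The $r_i$ and $u_i$ components of $\Phi(\zeta,0)$ are $\frac12(F_{i-1}-F_i)$ and $\psi_i-c-u_i$.

Let $B$ be the derivative of $\Phi(\cdot,0)$ at $0$, and let $\omega$ be a primitive cube root of unity. Vectors with $r_i$ and $u_i$ proportional to $\omega^i$ form an invariant complex plane for $B$. The eigenvalues $z$ of $B$ on this plane solve

$$z(z+1)=\frac{(c_1-c_2)(c_1+c_2\omega)(1-\omega^{-1})}{8c^2}.$$

The right side has real part $3(c_1-c_2)^2/(16c^2)>0$. The two roots sum to $-1$. If neither had positive real part, both would have real part in $[-1,0]$, and then $\operatorname{Re}z(z+1)\le0$. So $B$ has an eigenvalue with positive real part.

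Split the space as $E_+\oplus E_-$, where $E_+$ corresponds to the eigenvalues with positive real part and $E_-$ to the rest. Choose inner products and $\beta>0$ such that $\langle Bw,w\rangle\ge3\beta|w|^2$ on $E_+$ and $\langle Bw,w\rangle\le\beta|w|^2$ on $E_-$.

Consider two orbits that stay in a sufficiently small closed ball about $0$ from a sufficiently late time $k_0$ on. Write their difference as $w_k^++w_k^-$. The derivative of $\Phi$ in $\zeta$ is then as close to $B$ as we wish. So $|w_k^+|\ge|w_k^-|$ implies

$$|w_{k+1}^+|\ge(1+2\beta/k)|w_k^+|\ge|w_{k+1}^-| .$$

Since $\prod(1+2\beta/k)=\infty$, the difference at time $k_0$ cannot be a nonzero vector of $E_+$. The values of such orbits at time $k_0$ therefore form a closed set that meets each translate of $E_+$ at most once. By Fubini's theorem this set is null.

The map $\mathcal T$ is analytic on the connected set where all $a_i$ and $\theta_i$ are positive, and its Jacobian determinant tends to 1 as $\theta\to0$. The determinant is thus nonzero almost everywhere, so preimages of null sets under $\mathcal T$ are null. Taking the union over $k_0$ proves that $a(k)$ converges only for a null set of starts. Finally, the limit set of $a(k)$ is connected because $a(k+1)-a(k)\to0$. ∎

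The hypothesis of Theorem 5.1 defines an open set of samples. If the data are drawn from the model with $\theta=0$, its probability tends to $\frac14$ as $n\to\infty$, by the central limit theorem. Since $\gamma_l(i)=a_i(1+o(1))$, the conditional probabilities of the hidden states oscillate together with $a$.

The mechanism resembles the cyclic competition of May and Leonard [11]. When $c_1>c_2$, a state used mainly at the first time acquires a smaller variance than one used mainly at the second. The path $(3,1)$ can then displace $(1,2)$, and is in turn exposed to $(2,3)$. The advantage at step $k$ is of order $1/k$. This is small enough for the likelihood to converge, but it is not summable.

**REFERENCES**

[1] ABSIL, P.-A., MAHONY, R. and ANDREWS, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **16** 531–547.

[2] BAUM, L. E., PETRIE, T., SOULES, G. and WEISS, N. (1970). A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.* **41** 164–171.

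[3] BAUM, L. E. and SELL, G. R. (1968). Growth transformations for functions on manifolds. *Pacific J. Math.* **27** 211–227.

[4] BISHOP, C. M. (2006). *Pattern Recognition and Machine Learning.* Springer, New York.

[5] BOYLES, R. A. (1983). On the convergence of the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **45** 47–50.

[6] DEMPSTER, A. P., LAIRD, N. M. and RUBIN, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39** 1–38.

[7] GHAHRAMANI, Z. and HINTON, G. E. (1996). Parameter estimation for linear dynamical systems. Technical Report CRG-TR-96-2, University of Toronto.

[8] GIBSON, S. and NINNESS, B. (2005). Robust maximum-likelihood estimation of multivariable dynamic systems. *Automatica* **41** 1667–1682.

[9] LI, W. and WEI, K. (2026). Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853.

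[10] ŁOJASIEWICZ, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles* 87–89. CNRS, Paris.

[11] MAY, R. M. and LEONARD, W. J. (1975). Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.* **29** 243–253.

[12] NOLL, D. Convergence of the EM algorithm via proximal techniques. Manuscript, Université de Toulouse.

[13] PANAGEAS, I., PILIOURAS, G. and WANG, X. (2019). First-order methods almost always avoid saddle points: the case of vanishing step-sizes. *Advances in Neural Information Processing Systems* **32**.

[14] SHUMWAY, R. H. and STOFFER, D. S. (1982). An approach to time series smoothing and forecasting using the EM algorithm. *J. Time Ser. Anal.* **3** 253–264.

[15] VAIDA, F. (2005). Parameter convergence for EM and MM algorithms. *Statist. Sinica* **15** 831–840.

[16] WU, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* **11** 95–103.
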